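\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ba}{\boldsymbol{a}}

\title{Regret of Coalition Learning under Censored Feedback: \\ A Self-Bounding Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a task pays only if enough agents attempt it together, a team must learn coalition sizes and success rates from the same censored outcomes. Ledford and Regli state a logarithmic regret bound for their centralized algorithm, C-TAC, and sketch a proof that imports the statistical term from the combinatorial-bandit literature. We give a short, complete proof from the inequalities of Hoeffding and Cauchy--Schwarz. The statistical regret is at most a weighted sum of square roots of execution counts, and at least a weighted sum of the counts themselves. Comparing the two gives the bound, with no sampling cutoffs, ordering of gaps, or charging scheme. The constant that the original statement leaves unspecified comes out linear in the team size. We show that this order is best possible, so the bound is false if its constant is read as independent of the team size.
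\end{abstract}

\section{Introduction}
\label{sec:intro}

A team that attempts a task and receives nothing may have been unlucky, or it may have sent too few agents. \citet{ledford2026} model this ambiguity with the Threshold-Activated Cooperative Multi-Armed Bandit (TAC-MAB). Their main theorem bounds the regret of a centralized algorithm, C-TAC, by three terms, which account for finding coalition sizes, estimating success rates, and rare estimation failures.

The difficulty lies in the second term. Several tasks run in each round, and one task can occur in allocations with very different gaps, so it is unclear which task should pay for a given loss. The original proof sketch handles this step by citation. The complete analyses of comparable index policies distribute each round's loss among tasks that have not yet been sampled enough. The simplest one we know is the reverse amortization of \citet{wang2017}.

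We show that no such distribution is needed. Let $G$ be the total loss due to estimation, and let $n_k$ count the executions of task $k$ in the rounds that contribute to $G$. With task values $v_k$, gaps $\Delta_k$, horizon $T$, and at most $m$ tasks per round,
\[
\frac1m\sum_k \Delta_k n_k \;\le\; G \;\le\; O\big(\sqrt{\log T}\big)\sum_k v_k\sqrt{n_k}.
\]
The left inequality follows from the definition of the gaps, and the right one from optimism. One application of Cauchy--Schwarz eliminates the counts and bounds $G$ (Theorem~\ref{thm:regret}). This is a pathwise use of the \emph{self-bounding} idea from the analysis of adversarial bandit algorithms \citep{wei2018,zimmertseldin2019,zimmert2019}.

The original statement does not say what its $O(\cdot)$ hides. We prove it, for the unmodified algorithm, with a constant linear in the number of agents $M$. We then show that every valid constant is $\Omega(M)$ (Proposition~\ref{prop:lower}). That example is not used in the proof of the theorem. Its purpose is to show that the dependence on $M$ belongs to C-TAC and cannot be removed by any analysis.

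\section{Problem Formulation}
\label{sec:problem}

We use the model of \citet{ledford2026}. All logarithms are natural.

\subsection{Agents, Tasks, and Censored Feedback}

There are $M\ge1$ agents, $K>M$ tasks, and $T$ rounds. Task $k$ has a known value $v_k>0$, an unknown integer threshold $\tau_k\ge1$, and an unknown success probability $p_k$. It is \emph{feasible} if $\tau_k\le M$. A number $p_{\min}>0$ is known such that every feasible task has $p_k\ge p_{\min}$.

An \emph{allocation} is a vector $\ba\in\mathbb{Z}_{\ge0}^K$ with $\sum_k a_k\le M$. It \emph{activates} task $k$ if $a_k\ge\tau_k$. Let $m\le M$ be the largest number of tasks that one allocation can activate. In round $t$ a coordinator chooses an allocation $\ba_t$ and observes the rewards
\[
Y_{k,t}=\mathbf{1}\{a_{k,t}\ge\tau_k\}\,X_{k,t}\,v_k,
\]
where the variables $X_{k,t}\sim\mathrm{Bernoulli}(p_k)$ are mutually independent.

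\subsection{Gaps and Regret}

Put $\mu_k=p_kv_k$. The mean reward of an allocation is the sum of $\mu_k$ over the tasks it activates. Let $\mu^\star$ be the largest mean reward, and let $S^\star$ be the set of tasks activated by some optimal allocation. The gap $\Delta_{\ba}$ is $\mu^\star$ minus the mean reward of $\ba$. The empty allocation has the largest gap, $\Delta_{\max}=\mu^\star$. For a feasible task, define
\[
\Delta_k=\min\{\Delta_{\ba} : \ba\text{ activates }k,\ \Delta_{\ba}>0\},
\]
with $\min\emptyset=\infty$. Write $g_t=\Delta_{\ba_t}$. Since the draws of round $t$ are independent of $\ba_t$, the regret is
\[
R(T)=T\mu^\star-\mathbb{E}\sum_{t=1}^T\sum_{k=1}^K Y_{k,t}=\mathbb{E}\sum_{t=1}^T g_t .
\]

\section{Centralized Regret Analysis}
\label{sec:ctac}

\subsection{The C-TAC Strategy}

Algorithm~\ref{alg:ctac} restates C-TAC. Each task is tried with coalitions of increasing size until it first succeeds, after which only its mean is updated. In the planning step, a set containing an infinite index beats any set without one, and ties are broken arbitrarily. The failure budget is
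\[
N_{\max}=\left\lceil\frac{2\log T}{\log(1/(1-p_{\min}))}\right\rceil,
\]
read as $1$ if $p_{\min}=1$. Ledford and Regli take the exploration constant to be $c=2$. We allow any $c>1$.

\begin{algorithm}[ht]
\caption{C-TAC \citep{ledford2026}}
\label{alg:ctac}
\begin{algorithmic}[1]
\STATE Put every task in \textsc{search}, with $\hat\tau_k=1$ and $N_k=0$ recorded samples
\FOR{$t=1,\dots,T$}
  \STATE $U_{k,t}\leftarrow\hat\mu_k+v_k\sqrt{c\log t/N_k}$, where $\hat\mu_k$ is the mean of the recorded samples ($+\infty$ if $N_k=0$)
  \STATE Choose a set $S_t$ of tasks not marked \textsc{infeasible} that maximizes $\sum_{k\in S_t}U_{k,t}$ subject to $\sum_{k\in S_t}\hat\tau_k\le M$
  \FOR{each $k\in S_t$}
    \STATE Execute $k$ with $\hat\tau_k$ agents and observe $Y_{k,t}$
    \IF{$k$ is in \textsc{monitor} or $Y_{k,t}>0$}
      \STATE Put $k$ in \textsc{monitor}, record $Y_{k,t}$, and increment $N_k$
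    \ELSIF{$k$ has now failed $N_{\max}$ times at size $\hat\tau_k$}
      \STATE Increment $\hat\tau_k$, and mark $k$ \textsc{infeasible} if $\hat\tau_k>M$
    \ENDIF
  \ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{A Self-Bounding Proof}

Theorem~1 of \citet{ledford2026} asserts that $R(T)=O(B(T))$, where
\begin{equation}
B(T)=\sum_{k=1}^K\frac{\min(\tau_k,M)\log T}{p_{\min}}\,\mu^\star
+\sum_{k:\tau_k\le M}\frac{v_k^2\log T}{\Delta_k}+K\Delta_{\max}.
\label{eq:B}
\end{equation}
We prove this term by term with explicit constants. Our only probabilistic tool is the inequality of \citet{hoeffding1963}: if $D$ is a sum of $j\ge1$ independent Bernoulli variables minus its mean, then $\Pr(|D|\ge x)\le2e^{-2x^2/j}$ for all $x\ge0$.

\begin{theorem}[Regret of C-TAC]
\label{thm:regret}
For every TAC-MAB instance, every horizon $T$, and every $c>1$,
\[
R(T)\le
\underbrace{3\sum_{k=1}^K\frac{\min(\tau_k,M)\log T}{p_{\min}}\,\mu^\star}_{\text{structural search}}
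+\underbrace{36\,c\,m\sum_{k:\tau_k\le M}\frac{v_k^2\log T}{\Delta_k}}_{\text{statistical monitoring}}
+\underbrace{\frac{c}{c-1}\,K\Delta_{\max}}_{\text{tail failures}}.
\]
In particular, $R(T)\le72M\cdot B(T)$ when $c=2$.
\end{theorem}

\begin{proof}
The last term covers $T\le2$, since $K\ge2$. So let $T\ge3$, and put $L=c\log T\ge1$.

We draw the outcomes in advance. Give each feasible task two independent tapes of i.i.d.\ $\mathrm{Bernoulli}(p_k)$ entries, one for \textsc{search} and one for \textsc{monitor}. Each activation reads the next entry of the tape for the task's current phase. That entry is independent of the past, so the law of the run is unchanged. Let $D_{k,j}$ be the sum of the first $j$ entries of the monitor tape, minus $jp_k$. Call round $t$ \emph{clean} if, for every feasible $k$,
\begin{itemize}
\item[(a)] the search tape has a $1$ among its first $N_{\max}$ entries, and
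\item[(b)] $|D_{k,n-1}|\le\sqrt{cn\log t}$ for all $1\le n<t$.
\end{itemize}
Every round is of one of three kinds: clean and beginning with some task in \textsc{search}, clean and beginning with none, or not clean. Each kind gives one term.

\medskip
\emph{(i) Structural search.} Condition (a) does not depend on $t$. When it holds, a feasible task fails $N_{\max}$ times at each size below $\tau_k$, and then enters \textsc{monitor} within $N_{\max}$ attempts at size $\tau_k$. An infeasible task is discarded after $MN_{\max}$ attempts. Thus task $k$ is executed in \textsc{search} at most $N_{\max}\min(\tau_k,M)$ times.

A task in \textsc{search} has infinite index and fits the budget on its own, so every round of the first kind executes such a task. Hence there are at most $N_{\max}\sum_k\min(\tau_k,M)$ of these rounds, each costing at most $\mu^\star$. Since $\log(1/(1-p))\ge p$, we have $N_{\max}\le3\log T/p_{\min}$, which gives the first term.

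\medskip
\emph{(ii) Statistical monitoring.} Let $\mathcal{T}$ be the set of rounds of the second kind with $g_t>0$, and let $G=\sum_{t\in\mathcal{T}}g_t$. Fix $t\in\mathcal{T}$. By (i), the planner chooses among exactly the feasible tasks, with $\hat\tau_k=\tau_k$. So every task in $S_t$ is activated, and $S^\star$ is an available choice.

Let $N_{k,t}$ be the value of $N_k$ at the start of round $t$. For a feasible task with $N_{k,t}=n$, we have $1\le n<t$, and its record consists of the success that ended its search and $n-1$ monitor outcomes. Therefore
\[
U_{k,t}-\mu_k=\frac{v_k}{n}\Big((1-p_k)+D_{k,n-1}+\sqrt{cn\log t}\Big).
\]
By (b), the expression in parentheses is nonnegative, and each of its three summands is at most $\sqrt{nL}$. Thus $0\le U_{k,t}-\mu_k\le3v_k\sqrt{L/N_{k,t}}$. The planning rule gives $\mu^\star\le\sum_{k\in S^\star}U_{k,t}\le\sum_{k\in S_t}U_{k,t}$, and so
\begin{equation}
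g_t\le\sum_{k\in S_t}(U_{k,t}-\mu_k)\le3\sqrt{L}\sum_{k\in S_t}\frac{v_k}{\sqrt{N_{k,t}}}.
\label{eq:optimism}
\end{equation}

Let $n_k$ be the number of rounds $t\in\mathcal{T}$ with $k\in S_t$. In the $j$-th of these rounds, $N_{k,t}\ge j$. In all of them, $\Delta_k\le g_t$. Using $\sum_{j\le n}j^{-1/2}\le2\sqrt n$ and $|S_t|\le m$, we obtain
\begin{equation}
G\le6\sqrt{L}\sum_k v_k\sqrt{n_k}
\qquad\text{and}\qquad
\sum_k\Delta_kn_k=\sum_{t\in\mathcal{T}}\sum_{k\in S_t}\Delta_k\le mG.
\label{eq:sandwich}
\end{equation}
Here $k$ ranges over tasks with $n_k>0$, which are feasible and have finite $\Delta_k$. By Cauchy--Schwarz,
\begin{equation}
G^2\le36L\Big(\sum_k\frac{v_k^2}{\Delta_k}\Big)\Big(\sum_k\Delta_kn_k\Big)
\le36L\Big(\sum_k\frac{v_k^2}{\Delta_k}\Big)\,mG.
\label{eq:cs}
\end{equation}
Either $G=0$ or we may divide by $G$. In both cases $G$ is at most the second term.

\medskip
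\emph{(iii) Tail failures.} For one task, (a) fails with probability at most $(1-p_{\min})^{N_{\max}}\le T^{-2}$. For one task and one $n$, (b) fails with probability at most $2t^{-2c}$, by Hoeffding's inequality if $n\ge2$ and because $D_{k,0}=0$ if $n=1$. The expected number of rounds that are not clean is therefore at most
\[
K\Big(\frac1T+\sum_{t\ge2}2t^{1-2c}\Big)\le K\Big(1+\int_1^\infty2x^{1-2c}\,dx\Big)=\frac{c}{c-1}\,K.
\]
Each costs at most $\Delta_{\max}$. The bounds in (i) and (ii) hold on every sample path, so adding the three contributions completes the proof.
\end{proof}

\section{Sharpness of the Guarantee}
\label{sec:sharp}

C-TAC adds one exploration bonus for each selected task. An allocation of many small tasks can therefore remain attractive long after the data suffice to reject it. This forces the factor $M$ in Theorem~\ref{thm:regret}, even when rewards are deterministic.

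\begin{proposition}[Dependence on Team Size]
\label{prop:lower}
For every $M\ge3$ and $c>0$, there is an instance with $K=M+1$, a unique optimal allocation, and all $\Delta_k$ finite, on which C-TAC satisfies
\[
\liminf_{T\to\infty}\frac{R(T)}{B(T)}\ge\frac{c\,(M-1)}{16}.
\]
\end{proposition}

\begin{proof}
Let $q=M-1$, $p_{\min}=1/2$, and $p_k=1$ for all $k$. Take $q$ \emph{light} tasks with $(\tau,v)=(1,1)$, one \emph{heavy} task with $(\tau,v)=(q,\,q+1/q)$, and one \emph{anchor} task with $(\tau,v)=(1,2)$.

The unique optimal allocation activates the heavy task and the anchor, and uses all the agents. The best allocation without the heavy task activates all the others and has gap $1/q$. The best suboptimal allocation with the heavy task has gap $1$. Hence $\Delta_k=1$ for the heavy task and $\Delta_k=1/q$ for the rest. As $q\ge2$,
\[
\lim_{T\to\infty}\frac{B(T)}{\log T}
=2(2q+1)\Big(q+2+\frac1q\Big)+q^2+4q+\Big(q+\frac1q\Big)^2\le16q^2 .
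\]

Consider any run, and let $b$ be its number of suboptimal rounds. We claim that $b\ge(1-o(1))\,cq^4\log T$ as $T\to\infty$, uniformly over tie-breaking. We may assume $b\le cq^4\log T$. Let $t\ge T-b$ be the last optimal round. Condition (a) always holds here, so by step (i) all searches end, with the correct thresholds, within the first $O(\log T)$ rounds. For large $T$ this is before round $t$.

At round $t$ the heavy task has at least $T-b-1$ recorded samples, and each light task has at most $b$. All empirical means are exact. The planner could have replaced the heavy task by the $q$ light tasks, so
\[
q\left(1+\sqrt{\frac{c\log t}{b}}\right)
\le\Big(q+\frac1q\Big)\left(1+\sqrt{\frac{c\log t}{T-b-1}}\right)
=q+\frac1q+o(1).
\]
Since $\log t\sim\log T$, the claim follows. Every suboptimal round costs at least $1/q$, so $R(T)\ge(1-o(1))\,cq^3\log T$.
\end{proof}

For $c=2$, the best constant in $R(T)=O(B(T))$ over instances with $M\ge3$ agents thus lies between $(M-1)/8$ and $72M$.

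\paragraph{The exploration constant.}
Some lower bound on $c$ is also necessary, as is known for UCB policies \citep{audibert2009}. Take $M=1$, $p_{\min}=1/2$, and two tasks of threshold $1$ with $(p,v)=(1/2,1)$ and $(1,1/3)$. Let $c\le1/16$ and $n=\lceil\log T\rceil$. With probability $2^{1-n}\ge T^{-\log2}$, the monitor tape of the first task begins with $n-1$ zeros. On this event, once $N_1=n$, its index stays at most $1/n+1/4$. For large $T$ this is below $1/3$, so the better task is executed at most $N_{\max}+n$ times. Hence $R(T)=\Omega(T^{1-\log2})$.

\paragraph{Limitations.}
Proposition~\ref{prop:lower} concerns C-TAC and is not a lower bound for all algorithms. We have not optimized the numerical constants or the condition $c>1$. The decentralized protocol of \citet{ledford2026} is not part of their regret theorem, and we do not analyze it.

\section{Related Work}
\label{sec:related}

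The proof draws on three lines of work.

\paragraph{Censored Feedback and Threshold Search.}
The model, the algorithm, the three-term decomposition, and the count in step (i) are due to \citet{ledford2026}. Earlier, \citet{verma2019} used a failure budget to locate thresholds and then reduced the remaining problem to a combinatorial semi-bandit. For the statistical term, Ledford and Regli appeal to \citet{combes2015}. The bound proved there is for ESCB, whose index is not additive over tasks, and it has order $K\sqrt m\log T/\min_k\Delta_k$. It therefore does not directly give the required term for C-TAC. The sketch also treats the recorded samples as i.i.d., although the first is always a success. The summand $1-p_k$ in step (ii) accounts for this.

\paragraph{Combinatorial Semi-Bandits.}
The confidence bounds and the optimism inequality~\eqref{eq:optimism} are standard \citep{auer2002,chen2013,kveton2015}, as is drawing rewards in advance \citep{lattimore2020}. Analyses differ in how they sum~\eqref{eq:optimism}. \citet{chen2013} order the gaps of the allocations containing each task and obtain a factor $m^2$. \citet{kveton2015} reach the factor $m$ by combining this ordering with an infinite family of events governed by two tuned sequences. \citet{wang2017} simplify this by reverse amortization, which later work continues to use \citep{liu2022}. In each round they double the optimism inequality and subtract the gap. They then define a sampling cutoff and a piecewise charge for each task, check by cases that the charges cover the loss, and sum the charges up to the cutoff. Theirs is the closest earlier proof. Our example in Section~\ref{sec:sharp} builds on the observation of \citet{combes2015} that additive bonuses are too conservative, and it resembles the disjoint-path instance of \citet{kveton2015}.

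\paragraph{Self-Bounding Arguments.}
Playing a square-root upper bound on regret against a linear lower bound is the self-bounding technique of \citet{wei2018} and \citet{zimmertseldin2019}. \citet{zimmert2019} apply it to a follow-the-regularized-leader algorithm for semi-bandits, using the probabilities of selecting each arm. Analyses of optimistic reinforcement learning make a similar comparison at each dyadic gap level; see, for example, \citet{khodadadian2025}. Reverse amortization can itself be viewed as a round-by-round form of the idea.

\paragraph{Our Contributions.}
We apply self-bounding once, to the total execution counts of C-TAC along a sample path. Lines~\eqref{eq:sandwich} and~\eqref{eq:cs} then replace the whole semi-bandit analysis, including the cutoffs, charges, and cases of reverse amortization, while keeping the task-specific gaps and the factor $m$. We also handle the biased first sample and determine the order in $M$ of the hidden constant.

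\section{Conclusion}

The regret bound for C-TAC follows from sorting rounds into three kinds. Search rounds are counted directly, rounds with unrepresentative samples are rare by Hoeffding's inequality, and the loss in the remaining rounds bounds itself through Cauchy--Schwarz. The resulting constant is linear in the team size, which is the best order possible for this algorithm.

\end{document}
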